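# The Benefit of History in Imitating a Markov Expert: Minimax Expected Regret over Finite Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline imitation of a stochastic Markov expert that belongs to a known class of $K$ policies. Given $n$ demonstrations, behavior cloning has regret of order $\sqrt{\log K/n}$. In tabular problems the *expected* regret can decay like $1/n$, but this was believed not to extend to general policy classes. We settle the question for finite classes, up to logarithmic factors. The minimax expected regret is of order $\min\{\sqrt K/n,\,n^{-1/2}\}$, with no dependence on the horizon or on the state and action spaces. The optimal learner corrects behavior cloning along the score space of a history-dependent model. History cannot be dispensed with: although the expert and the environment are Markov, learners that output Markov policies have the slower minimax rate $\min\{K/n,\,n^{-1/2}\}$.

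## 1 Introduction

Imitation learning (IL) seeks a policy that performs as well as an expert, using demonstrations that carry no reward information. It is used in robotics, autonomous driving and language modeling, where the expert is usually stochastic.

The standard method is behavior cloning (BC), which fits the expert by maximum likelihood within a class $\Pi$. For $|\Pi|=K$, Foster, Block and Misra (2024) proved a horizon-free regret bound whose worst-case order is $\sqrt{\log K/n}$. They also showed that a regret of order $n^{-1/2}$ is unavoidable with constant probability.

Their lower bound does not determine the expected regret, because a learner can outperform a suboptimal expert by chance. Indeed, Rajaraman et al. (2020) obtained an expected regret of order $(\log n)/n$ for stochastic experts in tabular Markov decision processes (MDPs). Foster et al. (2024) expressed the belief that this fast rate is peculiar to the tabular case and is unlikely to hold for general policy classes.

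We resolve this question for finite classes with a correction that has a parallel in off-policy evaluation (OPE). Zhou et al. (2025) showed that fitting a Markov policy in an enlarged, history-dependent model acts on the return as an orthogonal projection determined by the scores of that model. They used the projection to remove variance, and we use a similar one to remove bias. Our findings, collected in Table 1, are the following.

- ***Every finite class admits a fast rate.*** For $K\le n$, a history-dependent learner has expected regret $O(\sqrt K\log^2 n/n)$. It needs no knowledge of the dynamics and no lower bound on the action probabilities.
- ***The factor $\sqrt K$ is necessary.*** In particular, no bound of the form $\mathrm{polylog}(K)/n$ is possible.
- ***History is necessary, even though the expert is Markov.*** When $K\asymp\sqrt n$, learners with Markov outputs have worst-case expected regret $\Omega(n^{-1/2})$, whereas our learner attains $\widetilde O(n^{-3/4})$.

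**Table 1.** Minimax expected regret, up to factors polylogarithmic in $n$ and $K$.

| Output of the learner | Rate | Upper bound | Lower bound |
|---|---|---|---|
| Member of $\Pi$ | $n^{-1/2}$ | Foster et al. (2024) | Theorem 6 |
| Any Markov policy | $\min\{K/n,\ n^{-1/2}\}$ | Theorem 5 and BC | Theorem 5 |
| Any history-dependent policy | $\min\{\sqrt K/n,\ n^{-1/2}\}$ | Theorem 2 and BC | Theorem 3 |

## 2 Literature review on IL and debiasing

The relevant work falls into four groups.

- **Tabular IL.** With rewards in $[0,1]$ at each of $T$ steps, Rajaraman et al. (2020) bound the expected regret by $O(|\mathcal S|T^2\log n/n)$. Their coupling argument relies on states being revisited. Rajaraman et al. (2021) observe that it suffices for the learner's *average* occupancy measure to be close to the expert's. We adopt that viewpoint.
- **IL with general classes.** Tiapkin et al. (2024) and Foster et al. (2024) bound a divergence between the trajectory laws of the expert and the fitted policy. Later work treats noisy experts (Sriraman et al., 2026), misspecified classes (Zhang et al., 2026) and value realizability (Viano et al., 2026). For an arbitrary stochastic expert, the divergence approach gives $n^{-1/2}$ rates.
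- **Sampling without learning.** Sample amplification can require fewer observations than learning (Axelrod et al., 2020, 2022). Cui and Liu (2025) debias plug-in posterior samplers when the likelihood is known. In our problem, actions must be chosen sequentially at states produced by unknown dynamics.
- **Estimated sampling policies.** Estimating a known sampling distribution can improve importance sampling (Henmi et al., 2007; Hanna et al., 2021). Zhou et al. (2025) explain through projections why a longer history lowers the asymptotic variance further. They do not consider IL.

The closest results are those of Rajaraman et al. (2020) and Foster et al. (2024). We go beyond them in three respects. (i) Our fast rate holds even when no state is ever revisited. (ii) Our lower bounds hold in expectation and identify the dependence on $K$. (iii) We separate Markov learners from history-dependent ones.

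## 3 From a bandit example to MDPs

### 3.1 Projection removes bias in a bandit

Consider one state $S$, one action $A$ and a bounded return $G$. Let $v(\pi)$ be the expected return of $\pi$. The expert $\pi^*=\pi_{j^*}$ lies in $\Pi=\{\pi_1,\dots,\pi_K\}$.

Fix a reference policy $\mu>0$ and put $f=(\pi_j/\mu-1)_{j\le K}$. The family $\mu(1+\theta^\top f)$ has score $f$ at $\theta=0$. It contains the expert at $\theta^*$, the $j^*$-th coordinate vector. Write $\mathbb E_n$ for the average over the demonstrations.

**Lemma 1.** *Suppose that $f$ is bounded and that $\mathcal I=\mathbb E_\mu(ff^\top)$ is invertible. Let $\widehat\theta=\mathcal I^{-1}\mathbb E_nf$. The signed policy $\mu(1+\widehat\theta^\top f)$ has value*
$$v(\mu)+\mathbb E_n[\mathrm{Proj}(G)],$$
*where $\mathrm{Proj}$ is the orthogonal projection, under $\mu$, onto the span of the scores. The expectation of this value is exactly $v(\pi^*)$.*

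*Proof.* The value is $v(\mu)+\mathbb E_\mu(Gf^\top)\mathcal I^{-1}\mathbb E_nf$, which is the stated expression. Under the expert, $f$ has mean $\mathbb E_\mu[f(1+f^\top\theta^*)]=\mathcal I\theta^*$. Hence $\mathbb E\widehat\theta=\theta^*$, and the value is affine in $\widehat\theta$. ∎

In Zhou et al. (2025), policy estimation subtracts a projection of this kind from an importance sampling estimator. Here the projection is added to the value of $\mu$, without $G$ ever being observed.

Two heuristics suggest the rates in Table 1.

First, a policy must be nonnegative. The correction $\widehat\theta^\top f$ has variance about $K/n$, so it must be switched off on an event of probability about $K/n$. If $\mu$ is the BC policy, Cauchy–Schwarz bounds the bias left on that event by roughly $\sqrt{K/n}\cdot n^{-1/2}=\sqrt K/n$.

Second, a Markov policy that applies the correction at every step has likelihood ratio $\prod_t(1+\widehat\theta^\top f_t)$. This product is nonlinear in $\widehat\theta$, so variance turns into a bias that can reach $K/n$. A history-dependent policy can realize the ratio $1+\sum_t\widehat\theta^\top f_t$, which remains affine.

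### 3.2 IL in MDPs

Let the state and action spaces $\mathcal S$ and $\mathcal A$ be countable. The time index is part of the state, so Markov policies may be nonstationary. A trajectory is $H=(S_1,A_1,\dots,S_T,A_T)$, with return $G=\sum_t r(S_t,A_t)$. A policy $\pi$ induces a law $P_\pi$ of $H$ and has value $v(\pi)=\mathbb E_\pi G$. We write $P_*$ and $\mathbb E_*$ for the expert.

The learner knows $\Pi$ and observes $n$ independent trajectories from $P_*$. It knows neither the dynamics nor the reward, and it may randomize. Its expected regret is $v(\pi^*)-\mathbb E\,v(\widehat\pi)$.

Throughout, $c$ and $C$ denote positive absolute constants, $a\wedge b=\min(a,b)$, and $|x|$ is the Euclidean norm.

## 4 The minimax rate in MDPs

We use the two assumptions of Foster et al. (2024), with the return rescaled.

**Assumption 1 (Realizability).** $\pi^*\in\Pi$, where $\Pi$ consists of $K\ge2$ Markov policies.

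**Assumption 2 (Bounded return).** $G\in[0,1]$ almost surely under every policy.

The minimax expected regret is
$$\mathcal R_{\rm hist}(n,K)=\sup_{\mathcal S,\mathcal A,T,\Pi}\ \inf_{\text{learner}}\ \sup_{\text{MDP},\,\pi^*\in\Pi}\big[v(\pi^*)-\mathbb E\,v(\widehat\pi)\big],$$
where the output may be history-dependent. We define $\mathcal R_{\rm Markov}$ and $\mathcal R_{\rm proper}$ by restricting the output to Markov policies and to $\Pi$, respectively. The BC guarantee of Foster et al. (2024), rederived in Step 1 of Appendix A.2, gives
$$\mathcal R_{\rm hist}\le\mathcal R_{\rm Markov}\le\mathcal R_{\rm proper}\le 1\wedge C\sqrt{\log K/n}.\tag{1}$$

### 4.1 A history-dependent learner

Suppose that $K\le n$. Form three folds of $m=\lfloor n/3\rfloor$ trajectories, and set
$$\ell=\log n,\qquad \eta=\frac1{152\ell},\qquad\gamma=\frac{\eta}{12\ell},\qquad\kappa=n^{-4}.$$
If $2\gamma m<1$, then $n$ is bounded by an absolute constant, and the learner outputs any member of $\Pi$. Otherwise it proceeds as follows.

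**Fold 1: behavior cloning.** Let $\mathcal L_j$ be the log-likelihood of the actions in this fold under $\pi_j$. Let $\mu\in\Pi$ be a maximizer, and put $J=\{j:\mathcal L_j\ge\max_k\mathcal L_k-2\ell\}$. Define
$$f(s,a)=\Big(\frac{\pi_j(a|s)}{\mu(a|s)}-1\Big)_{j\in J}\quad\text{if }\mu(a|s)>0,\qquad f(s,a)=0\quad\text{otherwise}.$$

These scores can be unbounded, so we downweight them. For a positive definite matrix $\Lambda$, let
$$\|x\|^2=x^\top\Lambda^{-1}x+144|x|^2,\qquad\omega=1\wedge\|f\|^{-2},$$
with $\omega=1$ when $f=0$. Define
$$\psi(s,a)=\omega f-\mathbb E_\mu(\omega f\mid s),\qquad F(s)=\mathbb E_\mu(\omega ff^\top\mid s),\qquad b(s)=\mathbb E_\mu(1\wedge\|f\|^2\mid s).$$
Along a trajectory, let $\chi_t=\mathbb 1\{\sum_{k<t}b(S_k)\le1\}$ and
$$U_\Lambda(H)=\sum_t\chi_t\psi(S_t,A_t),\qquad V_\Lambda(H)=\sum_t\chi_tF(S_t).$$

**Fold 2: choice of the weights.** Starting from $\Lambda_0=\kappa I$, run through this fold with
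$$\Lambda_i=\Lambda_{i-1}+\gamma V_{\Lambda_{i-1}}(H_i).$$
All later steps use $\Lambda=\Lambda_m$.

**Fold 3: estimation of the correction.** Starting from $\theta_0=0$, run through this fold with
$$\theta_i=\theta_{i-1}+\eta\Lambda^{-1}\big\{U_\Lambda(H_i)-(V_\Lambda(H_i)+\kappa I)\theta_{i-1}\big\},$$
and set $\widehat\theta=\theta_m$.

**Output.** The policy keeps a running score $\Psi_t$, with $\Psi_0=0$ and
$$\zeta_t=\chi_t\mathbb 1\{\|\Psi_{t-1}\|\le1\},\qquad\Psi_t=\Psi_{t-1}+\zeta_t\psi(S_t,A_t).$$
At time $t$ it plays
$$\widehat\pi(a\mid\text{history})\ \propto\ \mu(a|S_t)\Big[1+\widehat\theta^\top\{\Psi_{t-1}+\zeta_t\psi(S_t,a)\}\Big]_+.\tag{2}$$
The normalizer is positive on every history that $\widehat\pi$ can reach, as shown in Appendix A.2. On other histories the policy follows $\mu$.

**Theorem 2.** *Under Assumptions 1 and 2, for $K\le n$,*
$$\big|v(\pi^*)-\mathbb E\,v(\widehat\pi)\big|\le\big\|P_*-\mathbb EP_{\widehat\pi}\big\|_1\le\frac{C\sqrt K\log^2n}{n}.$$

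We draw three consequences.

1. The bound involves none of $T$, $|\mathcal S|$ and $|\mathcal A|$. It improves on (1) whenever $K\le cn/\log^4n$.
2. One rollout of the trained policy, with the training data averaged out, is within $\widetilde O(\sqrt K/n)$ of an expert rollout in total variation.
3. There is no conflict with the constant-probability lower bound of Foster et al. (2024). The value $v(\widehat\pi)$ may still fluctuate at the scale $n^{-1/2}$, but it is almost exactly centered at $v(\pi^*)$.

### 4.2 A matching lower bound

**Theorem 3.** *For all $n\ge1$ and $K\ge2$,*
$$\mathcal R_{\rm hist}(n,K)\ge c\min\Big\{\frac{\sqrt K}{n},\ \sqrt{\frac{\log(e+K/n)}{n}},\ 1\Big\}.$$
*This holds already with $T=1$, two actions and a known state distribution.*

Combining Theorems 2 and 3 with (1) gives the following.

**Corollary 4.** *If $K\le n$, then*
$$c\sqrt K/n\le\mathcal R_{\rm hist}(n,K)\le C\sqrt K\log^2n/n.$$
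*If $K\ge n$, then $c/\sqrt n\le\mathcal R_{\rm hist}(n,K)\le C\sqrt{\log K/n}$. If $K\ge n^{1+a}$ for a fixed $a>0$, then (1) is sharp up to a factor depending only on $a$.*

The fast rate is therefore not confined to tabular problems. The intuition of Foster et al. (2024) is correct for large classes, and the transition occurs near $K=n$.

## 5 Extensions to learners with restricted outputs

Every history-dependent policy has the same value as some Markov policy (Puterman, 1994, Section 5.5). That Markov policy depends on the dynamics, however. The next theorem shows that a learner cannot in general make the conversion from demonstrations alone.

**Theorem 5.** *For all $n\ge1$ and $K\ge2$,*
$$\mathcal R_{\rm Markov}(n,K)\ge c\min\Big\{\frac Kn,\ \sqrt{\frac{\log(e+K/\sqrt n)}{n}},\ 1\Big\}.$$
*Conversely, $\mathcal R_{\rm Markov}(n,K)\le CK\log^3n/n$ for $K\le n$.*

Two points deserve comment.

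1. The lower bound allows nonstationary policies outside $\Pi$. It also allows random mixtures of such policies, drawn before the episode starts.
2. For $K=\lceil\sqrt n\rceil$, there is a class on which every learner with Markov outputs has worst-case expected regret at least $cn^{-1/2}$. On the same class, the policy (2) attains $Cn^{-3/4}\log^2n$.

The hard instance has two decisions, placed at random times. A Markov policy carries the same estimation noise into both, which correlates its two actions. The reward penalizes this correlation.

Finally, a learner that stays inside $\Pi$ cannot improve on BC, even when $K=2$.

**Theorem 6.** *For all $n\ge1$ and $K\ge2$, $\mathcal R_{\rm proper}(n,K)\ge c\,(1\wedge\sqrt{\log K/n})$.*

## 6 Discussion

The expected regret of imitating a stochastic expert depends on what the learner may output. Leaving $\Pi$ yields a $1/n$ rate, and allowing history reduces its coefficient from $K$ to $\sqrt K$. In OPE, a history-dependent fit improves an asymptotic variance. In IL, it changes the minimax rate by a polynomial factor.

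Our bounds leave logarithmic gaps when $K$ is at most about $n$. They concern finite, realizable classes, and the right complexity measure for infinite classes remains to be found. The separation in Theorem 5 uses a horizon of order $n$, and we have not determined the shortest horizon at which it appears.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
- Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- Cui, H. and Liu, J. (2025). A black-box debiasing framework for conditional sampling. arXiv:2510.11071.
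- Foster, D. J., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*.
- Hanna, J. P., Niekum, S. and Stone, P. (2021). Importance sampling in reinforcement learning with an estimated behavior policy. *Machine Learning*.
- He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. *Biometrika*.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Rajaraman, N., Yang, L. F., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- Rajaraman, N., Han, Y., Yang, L. F., Ramchandran, K. and Jiao, J. (2021). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
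- Sriraman, V., Liu, P., Hsu, D. and Block, A. (2026). Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
- Tiapkin, D. et al. (2024). Demonstration-regularized RL. arXiv:2310.17303.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P. and Foster, D. J. (2026). When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
- Zhang, H., Gai, J., Kim, J., Liu, B. and Risteski, A. (2026). When does online imitation learning help in LLM post-training? arXiv:2606.30445.
- Zhou, H., Hanna, J. P., Zhu, J., Yang, Y. and Shi, C. (2025). Demystifying the paradox of importance sampling with an estimated history-dependent behavior policy in off-policy evaluation. *ICML*.

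## Appendix A: Proofs

Several ingredients are borrowed. Lemma 1 is a version of Le Cam's one-step estimator. Downweighting by leverage is in the spirit of He et al. (2022). The log-determinant argument is the elliptical potential method (Abbasi-Yadkori et al., 2011). Fold 3 is a constant-step least-squares recursion of the type studied by Bach and Moulines (2013).

### A.1 Preliminary facts

We use two published inequalities.

- **Freedman (1975).** Suppose a martingale starts at zero, has increments bounded in absolute value by $a$, and has predictable quadratic variation at most $\nu$. Then its terminal value satisfies $\mathbb P(|\xi|\ge z)\le2\exp\{-z^2/(2\nu+2az/3)\}$.
- **Tropp (2012, Corollary 3.3).** For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Z$, $\mathbb E\operatorname{tr}e^{M+Z}\le\operatorname{tr}\exp(M+\log\mathbb Ee^Z)$.

We also use the monotonicity of $\operatorname{tr}\exp$ in the positive semidefinite order.

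For laws with mass functions $p$ and $q$, let $d^2(P,Q)=\sum(\sqrt p-\sqrt q)^2$. The following facts are elementary. Comparisons similar to (v) appear in Foster et al. (2024).

**Lemma 7.** *Write $d=d(P,Q)$.*

*(i) If $0\le\varphi\le1$, then $\mathbb E_P\varphi\le2\mathbb E_Q\varphi+2d^2$.*

*(ii) For any set $E$, $\sum_E|p-q|\le d^2+2d\sqrt{Q(E)}$.*

*(iii) $\mathbb E_Q[1\wedge(p/q-1)^2]\le6d^2$.*

*(iv) If $Y_t\ge0$ is adapted, with conditional mean $y_t$ given the past, then $\mathbb E(1\wedge\sum Y_t)\le2\mathbb E(1\wedge\sum y_t)$.*

*(v) For Markov policies $\pi$ and $\mu$, let $D=\sum_td^2(\pi(\cdot|S_t),\mu(\cdot|S_t))$. Then $\mathbb E_\mu(1\wedge D)\le4d^2(P_\pi,P_\mu)$.*

*Proof.* Part (i) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. Part (ii) follows from $|p-q|\le(\sqrt p-\sqrt q)^2+2\sqrt q\,|\sqrt p-\sqrt q|$ and Cauchy–Schwarz. For (iii), use $1\wedge(x-1)^2\le6(\sqrt x-1)^2$, which is checked separately for $0\le x\le2$ and $x>2$.

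For (iv), take expectations in
$$1\wedge\sum_tY_t\le\mathbb 1\Big\{\sum_ty_t>1\Big\}+\sum_tY_t\mathbb 1\Big\{\sum_{k\le t}y_k\le1\Big\}.$$

For (v), let $L=\prod_t\pi(A_t|S_t)/\mu(A_t|S_t)$ and $d=d(P_\pi,P_\mu)$. If $h_t$ is the $t$-th term of $D$, then the $t$-th factor of $\sqrt L$ has conditional mean $1-h_t/2\le e^{-h_t/2}$. Hence $\mathbb E_\mu(\sqrt L\,e^{D/2})\le1$, while $\mathbb E_\mu\sqrt L=1-d^2/2$.

Let $\varphi=1\wedge(D/2)$. Since $\varphi\le e^{D/2}-1$, we have $\mathbb E_\mu(\sqrt L\varphi)\le d^2/2$. Also $\mathbb E_\mu[(1-\sqrt L)\varphi]\le d^2/2+\mathbb E_\mu\varphi/2$. Adding these gives $\mathbb E_\mu\varphi\le2d^2$, and $1\wedge D\le2\varphi$. ∎

### A.2 Proof of Theorem 2

The first inequality follows from Assumption 2. For the second, we may assume $2\gamma m\ge1$, since the claim is otherwise trivial for large $C$. In particular, $n>1000$.

**Step 1: the first fold.** Markov's inequality, applied to the likelihood ratio and to its square root, gives
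$$\mathbb P(\mathcal L_j>\mathcal L_{j^*}+2\ell)\le n^{-2},\qquad\mathbb P(\mathcal L_j\ge\mathcal L_{j^*}-x)\le\exp\{x/2-m\,d^2(P_{\pi_j},P_*)/2\}.$$
With $x=0$ and all $n$ trajectories, the second inequality shows that BC satisfies $d^2\le2\log(K/\delta)/n$ with probability at least $1-\delta$. Integrating this tail gives (1), since the regret is at most $d$.

Now take $x=2\ell$. With probability at least $1-2/n$, we have $j^*\in J$ and $d^2(P_{\pi_j},P_*)\le6\ell/m$ for all $j\in J$. On this event,
$$d^2(P_{\pi_j},P_\mu)\le\varepsilon^2:=24\ell/m\qquad\text{for all }j\in J.$$
We condition on such a first fold from now on.

**Step 2: properties of the weighted scores.** Fix any $\Lambda\succ0$. Let $\theta^*\in\mathbb R^J$ be the coordinate vector of $j^*$, and put $u=f^\top\theta^*$. Write $V=V_\Lambda(H)$ and $B=\sum_tb(S_t)$. The definitions give
$$\|\omega f\|\le1,\qquad\|\psi\|\le2,\qquad\mathbb E_\mu(\|\psi\|^2\mid s)\le b(s)\le1,\qquad\mu(\omega<1\mid s)\le b(s),\tag{3}$$
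$$1\wedge B\ \le\ \sum_t\chi_tb(S_t)=\operatorname{tr}(\Lambda^{-1}V)+144\operatorname{tr}V\ \le\ 2(1\wedge B).\tag{4}$$
In particular, $V\preceq2\Lambda$ and $\operatorname{tr}V\le1$.

Increasing $\Lambda$ increases $\omega$, decreases $b$ and increases $\chi_t$. Hence $V$ is nondecreasing in $\Lambda$, and $B$ is nonincreasing.

Where $\mu>0$ we have $\pi^*=\mu(1+u)$, and elsewhere $f=0$. Moreover, $\omega(1+u)\le1+|\omega f|\le2$. Therefore
$$\mathbb E_*(\psi\mid s)=F(s)\theta^*,\qquad\operatorname{Var}_*(x^\top\psi\mid s)\le\mathbb E_\mu[(1+u)\omega^2(x^\top f)^2\mid s]\le2x^\top F(s)x.\tag{5}$$

Next, $\omega f_j^2\le1\wedge f_j^2$ and $V_{jj}\le1$. Parts (iii), (v) and (i) of Lemma 7 then give
$$\mathbb E_\mu V_{jj}\le24\varepsilon^2,\qquad\mathbb E_*V_{jj}\le50\varepsilon^2\qquad(j\in J).\tag{6}$$

Finally, $\Psi_t$ is a martingale under $P_\mu$, and it is frozen once its norm exceeds one. Put $\beta=\mathbb E_\mu(1\wedge B)$. Orthogonality of its increments, together with (3), (4) and (6), yields
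$$\|\Psi_T\|\le3,\qquad\mathbb E_\mu\|\Psi_T\|^2\le2\beta,\qquad\mathbb E_\mu(\theta^{*\top}\Psi_T)^2\le24\varepsilon^2.\tag{7}$$

**Step 3: the second fold.** Let $\Sigma(\Lambda)=\mathbb E_*V_\Lambda(H)$.

**Lemma 8.** *For $\Lambda=\Lambda_m$, we have $\kappa I\preceq\Lambda\preceq nI$ and $\mathbb E\beta\le CK\ell^3/n$. With probability at least $1-1/n$,*
$$\Lambda\preceq4\gamma m\{\Sigma(\Lambda)+\kappa I\}.\tag{8}$$

*Proof.* Write $V_i=V_{\Lambda_{i-1}}(H_i)$. The first claim follows from $\operatorname{tr}V_i\le1$.

Put $x_i=\gamma\operatorname{tr}(\Lambda_{i-1}^{-1}V_i)\in[0,1]$. Then
$$\sum_ix_i\le2\sum_i\log(1+x_i)\le2\log\frac{\det\Lambda_m}{\det\Lambda_0}\le10K\ell.$$
The function $\beta_*(\Lambda)=\mathbb E_*(1\wedge B)$ is nonincreasing in $\Lambda$. By (4) and (6),
$$m\,\mathbb E\beta_*(\Lambda_m)\le\sum_i\mathbb E\beta_*(\Lambda_{i-1})\le10K\ell/\gamma+7200\,mK\varepsilon^2.$$
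Lemma 7(i) gives $\beta\le2\beta_*+2\varepsilon^2$, which proves the second claim.

For (8), define
$$\Gamma_i=\kappa I+2\gamma\sum_{k\le i}\Sigma(\Lambda_{k-1}),\qquad Y_i=\frac1{4\gamma}\Gamma_i^{-1/2}(\Lambda_i-\Gamma_i)\Gamma_i^{-1/2}.$$
The matrix $\Gamma_i$ is predictable, and $Y_0=0$. Let $O_i=\Gamma_{i-1}^{1/2}\Gamma_i^{-1/2}$, which has operator norm at most one, and let $Z_i=\frac14\Gamma_i^{-1/2}V_i\Gamma_i^{-1/2}$. Writing $\mathbb E_{i-1}$ for expectation given the past, we have
$$Y_i=O_i^\top Y_{i-1}O_i+Z_i-2\mathbb E_{i-1}Z_i.$$

As long as $\Lambda_{i-1}\preceq2\Gamma_{i-1}$, we have $V_i\preceq4\Gamma_i$, and so $0\preceq Z_i\preceq I$. Then $\log\mathbb E_{i-1}e^{Z_i}\preceq\mathbb E_{i-1}e^{Z_i}-I\preceq2\mathbb E_{i-1}Z_i$. Tropp's inequality gives
$$\mathbb E_{i-1}\operatorname{tr}e^{Y_i}\le\operatorname{tr}\exp(O_i^\top Y_{i-1}O_i)\le\operatorname{tr}e^{(Y_{i-1})_+}\le\operatorname{tr}e^{Y_{i-1}}+K.$$
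The middle inequality holds because $O^\top YO\preceq O^\top Y_+O$, and the latter matrix has the same eigenvalues as $Y_+^{1/2}OO^\top Y_+^{1/2}\preceq Y_+$.

Stop at the first $i$ with $\Lambda_i\not\preceq2\Gamma_i$. At that time $\operatorname{tr}e^{Y_i}\ge e^{1/(4\gamma)}$. The probability of stopping by time $m$ is thus at most $K(m+1)e^{-1/(4\gamma)}\le1/n$.

If we do not stop, monotonicity of $\Sigma$ gives $\Lambda_m\preceq2\Gamma_m\preceq2\kappa I+4\gamma m\Sigma(\Lambda_m)$. This implies (8), because $2\gamma m\ge1$. ∎

**Step 4: the third fold.** Condition also on a second fold that satisfies (8). Let $\mathbb E_3$ denote expectation over the third fold.

**Lemma 9.** *For every fixed $x$, $\mathbb E_3(x^\top\widehat\theta)^2\le\|x\|^2$. If $\|x\|\le3$, then*
$$|\mathbb E_3\,x^\top(\widehat\theta-\theta^*)|\le6/n,\qquad\mathbb E_3\big(|x^\top(\widehat\theta-\theta^*)|-\tfrac12\big)_+\le7/n.$$

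*Proof.* Define
$$M_i=\eta\Lambda^{-1/2}\{V_\Lambda(H_i)+\kappa I\}\Lambda^{-1/2},\qquad N_i=U_\Lambda(H_i)-V_\Lambda(H_i)\theta^*.$$
We have $0\preceq M_i\preceq3\eta I\preceq I$, and (8) gives $\mathbb E_3M_i\succeq(3\ell/m)I$. The error $\Delta_i=\Lambda^{1/2}(\theta_i-\theta^*)$ satisfies
$$\Delta_i=(I-M_i)\Delta_{i-1}+\eta\Lambda^{-1/2}(N_i-\kappa\theta^*).$$

Define a backward recursion by $y_m=\Lambda^{-1/2}x$ and $y_{i-1}=(I-M_i)y_i$. Then $x^\top(\widehat\theta-\theta^*)=\xi+\rho$, where
$$\xi=\eta\sum_iy_i^\top\Lambda^{-1/2}N_i,\qquad\rho=y_0^\top\Delta_0-\eta\kappa\sum_iy_i^\top\Lambda^{-1/2}\theta^*.$$
The vector $y_i$ depends only on $H_{i+1},\dots,H_m$. Since $(I-M_i)^2\preceq I-M_i$,
$$|y_{i-1}|^2\le|y_i|^2-y_i^\top M_iy_i,\qquad|y_m|\le\|x\|.\tag{9}$$

It follows that $\mathbb E_3|y_0|^2\le n^{-3}\|x\|^2$. Also $|\Delta_0|^2\le n$, and the second term of $\rho$ is at most $\eta m\sqrt\kappa\,\|x\|\le\|x\|/n$ in absolute value. Hence $(\mathbb E_3\rho^2)^{1/2}\le2\|x\|/n$.

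To bound $\xi$, reveal the trajectories in the order $H_m,\dots,H_1$, each one forward in time. By (5),
$$N_i=\sum_t\chi_t\{(\omega f)(S_t,A_t)-\mathbb E_*(\omega f\mid S_t)\},$$
evaluated along $H_i$. Thus $\xi$ is the terminal value of a mean-zero martingale with one increment per action. By (3), these increments are bounded by $2\eta\|x\|$. By (5) and (9), the predictable quadratic variation is at most
$$2\eta\sum_iy_i^\top M_iy_i\le2\eta\|x\|^2.$$

The bias bound follows from $\mathbb E_3\xi=0$. Since $|x^\top\theta^*|\le\|x\|/12$, we also have
$$\mathbb E_3(x^\top\widehat\theta)^2\le3(1/144+2\eta+4/n^2)\|x\|^2\le\|x\|^2.$$
For $\|x\|\le3$ and $z\ge1/2$, Freedman's inequality gives
$$\mathbb P(|\xi|\ge z)\le2\exp\{-z^2/(36\eta+4\eta z)\}\le2e^{-z/(76\eta)}=2e^{-2\ell z}.$$
Integrating yields $\mathbb E_3(|\xi|-1/2)_+\le1/n$. Adding $\mathbb E_3|\rho|\le6/n$ finishes the proof. ∎

**Step 5: linearization of the expert's law.**

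**Lemma 10.** $\sum_H|P_*(H)-P_\mu(H)(1+\theta^{*\top}\Psi_T)|\le C(\varepsilon^2+\varepsilon\sqrt\beta)$.

*Proof.* On the support of $P_\mu$, let $u_t=u(S_t,A_t)$ and $L=\prod_t(1+u_t)=P_*(H)/P_\mu(H)$. Put $h(s)=d^2(\pi^*(\cdot|s),\mu(\cdot|s))$ and $D=\sum_th(S_t)$. Lemma 7(iii)–(v), with $Y_t=1\wedge u_t^2$ in part (iv), gives
$$\mathbb E_\mu[1\wedge(L-1)^2]\le6\varepsilon^2,\qquad\mathbb E_\mu(1\wedge D)\le4\varepsilon^2,\qquad\mathbb E_\mu\Big(1\wedge\sum_tu_t^2\Big)\le48\varepsilon^2.\tag{10}$$

Let $E$ be the set of trajectories in the support of $P_\mu$ on which
$$|L-1|\le\tfrac12,\quad\sum_tu_t^2\le\tfrac14,\quad D\le1,\quad B\le1,\quad\|\Psi_T\|\le1,\quad\omega(S_t,A_t)=1\text{ for all }t.$$
By (3) and Lemma 7(iv), the last condition fails with probability at most $2\beta$. Applying Markov's inequality with (7) and (10) to the other conditions, we obtain $P_\mu(E^c)\le C(\varepsilon^2+\beta)$.

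*Contribution of $E^c$.* By Lemma 7(ii), Cauchy–Schwarz and (7), this contribution is at most
$$\varepsilon^2+(2+\sqrt{24})\,\varepsilon\sqrt{P_\mu(E^c)}\le C(\varepsilon^2+\varepsilon\sqrt\beta).$$

*Contribution of $E$.* Here $\zeta_t=1$ for all $t$. Hence $\theta^{*\top}\Psi_T=\sum_t\{u_t-\bar u(S_t)\}$, where
$$\bar u(s)=\sum_{a:\mu(a|s)>0}\omega(s,a)\{\pi^*(a|s)-\mu(a|s)\}.$$
The differences $\pi^*-\mu$ sum to zero over all actions. Therefore $|\bar u(s)|$ is at most the sum of $|\pi^*-\mu|$ over the actions with $\mu=0$ or $\omega<1$. These actions have $\mu$-probability at most $b(s)$, so Lemma 7(ii) gives $|\bar u|\le h+2\sqrt{hb}$.

Apply $|x-\log(1+x)|\le x^2$, valid for $|x|\le1/2$, to $x=L-1$ and to each $x=u_t$. On $E$ this yields
$$|L-1-\theta^{*\top}\Psi_T|\le(L-1)^2+\sum_tu_t^2+D+2\sqrt{DB}.$$
By (10) and Cauchy–Schwarz, the $P_\mu$-integral of the right side over $E$ is at most $C(\varepsilon^2+\varepsilon\sqrt\beta)$. ∎

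**Step 6: the law of the output policy.** Fix $\widehat\theta$ and put $X_t=1+\widehat\theta^\top\Psi_t$. This is a $P_\mu$-martingale with $X_0=1$, so the normalizer in (2) is at least $X_{t-1}$. By induction, the normalizer and $X_t$ stay positive under $\widehat\pi$.

Let $W=dP_{\widehat\pi}/dP_\mu$. If all $X_t$ are positive, then $W\le\prod_tX_t/X_{t-1}=X_T$. Otherwise $W=0$. Thus $W\le(X_T)_+$. Both $W$ and $X_T$ have mean one under $P_\mu$, so
$$\mathbb E_\mu|W-X_T|=2\mathbb E_\mu(W-X_T)_+\le2\mathbb E_\mu(-X_T)_+.$$
By (7), $|\theta^{*\top}\Psi_T|\le1/4$. Hence $(-X_T)_+\le(|\Psi_T^\top(\widehat\theta-\theta^*)|-1/2)_+$.

The map $H\mapsto\Psi_T$ does not depend on the third fold. We may therefore apply Lemma 9 with $x=\Psi_T$ for each fixed trajectory, which gives
$$\mathbb E_\mu\big|\mathbb E_3W-1-\theta^{*\top}\Psi_T\big|\le14/n+6/n.$$
Together with Lemma 10, this shows
$$\|P_*-\mathbb E_3P_{\widehat\pi}\|_1\le C(1/n+\varepsilon^2+\varepsilon\sqrt\beta).$$

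Finally, average over the first two folds. The excluded events have total probability at most $3/n$. Lemma 8 and Jensen's inequality give $\varepsilon\,\mathbb E\sqrt\beta\le C\sqrt K\ell^2/n$. This proves Theorem 2. ∎

### A.3 Proofs of Theorems 3 and 6

Take $T=1$ and $\mathcal A=\{\pm1\}$. With probability $p$ the state is uniform on $\{\pm1\}^K$, and otherwise it is the zero vector. For $\delta\in(0,1]$, the $j$-th instance has expert and reward
$$\pi_j(a|s)=(1+\delta as_j)/2,\qquad r_j(s,a)=(1+as_j)/2.$$

Let $\bar a(s)$ be the mean action of the output policy, and let $w_j$ be the average of $\bar a(s)s_j$ over the cube. The regret in instance $j$ is $p(\delta-w_j)/2$. By Bessel's inequality, $|w|\le\varrho$ with $\varrho=1$. If the output lies in $\Pi$, the same holds with $\varrho=\delta$.

Let $\mathbb E_0$ refer to demonstrations with uniform actions, and let $L_j$ be the likelihood ratio of the data under $\pi_j$. Then $\mathbb E_0L_j^2=(1+p\delta^2)^n$. Cauchy–Schwarz gives
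$$\frac1K\sum_j\mathbb E_0(L_jw_j)\le\frac{\varrho\,e^{np\delta^2/2}}{\sqrt K}.$$
Some instance therefore has expected regret at least
$$\frac p2\Big(\delta-\frac{\varrho\,e^{np\delta^2/2}}{\sqrt K}\Big).\tag{11}$$

For Theorem 3, take $\varrho=1$ and distinguish three cases.

- If $K<16$, choose $\delta=1$ and $p=1/(4n)$. Then (11) is at least $(1-e^{1/8}/\sqrt2)/(8n)$.
- If $16\le K\le16n$, choose $\delta=4/\sqrt K$ and $p=K/(16n)$. Then (11) equals $(4-\sqrt e)\sqrt K/(32n)$.
- If $K>16n$, choose $p=1$ and $n\delta^2=n\wedge\log\{K/(4n)\}\ge1$. Then $e^{n\delta^2/2}/\sqrt K\le1/(2\sqrt n)\le\delta/2$, so (11) is at least $\delta/4$.

Each case gives the claimed bound.

For Theorem 6, take $\varrho=\delta$, $p=1$ and $n\delta^2=n\wedge\frac12\log K$. Then (11) is at least $\delta(1-2^{-1/4})/2$. ∎

### A.4 Proof of Theorem 5

**Upper bound.** Keep the three folds and the conditioning of Appendix A.2. Let $z(s,a)=\widehat\theta^\top\psi(s,a)$, and let $\bar z$ be $z$ clipped to $[-1/2,1/2]$. Output the Markov policy
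$$\widetilde\pi=\mu(1+g),\qquad g=\bar z-\mathbb E_\mu(\bar z\mid s).$$
Put $\nu(s)=\mathbb E_\mu(z^2\mid s)$. Since $\mathbb E_\mu(z\mid s)=0$ and $(|z|-1/2)_+\le z^2/2$, we have $|\mathbb E_\mu(\bar z\mid s)|\le\nu(s)/2$.

Write $z_t$ and $g_t$ for the values at $(S_t,A_t)$. Let $Z=\widehat\theta^\top\Psi_T$ and $\widetilde W=\prod_t(1+g_t)$, and define
$$Q=Z^2+\sum_t\chi_t\{z_t^2+\nu(S_t)\}+\|\Psi_T\|^2+(1\wedge B).$$
The second-moment bound of Lemma 9, with (3), (4) and (7), gives $\mathbb E_3\mathbb E_\mu Q\le9\beta$.

Suppose that $Q\le1/16$. Then all $\chi_t$ and $\zeta_t$ equal one, so $Z=\sum_tz_t$. Also $|z_t|\le1/4$, $|g_t-z_t|\le\nu(S_t)/2$ and $|g_t|\le1/2$. Consequently,
$$|\log\widetilde W-Z|\le\sum_t(g_t^2+|g_t-z_t|)\le2Q.$$
Since $|e^x-1-x|\le x^2$ for $|x|\le1$, it follows that $|\widetilde W-1-Z|\le5Q$.

If instead $Q>1/16$, then $(1+Z-\widetilde W)_+\le1+\sqrt Q\le20Q$.

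Both $\widetilde W$ and $1+Z$ have mean one under $P_\mu$. Hence
$$\mathbb E_\mu|\widetilde W-1-Z|=2\mathbb E_\mu(1+Z-\widetilde W)_+\le40\,\mathbb E_\mu Q.$$
Lemmas 9 and 10 now give $\|P_*-\mathbb E_3P_{\widetilde\pi}\|_1\le C(\beta+\varepsilon^2+1/n)$. Averaging over the first two folds with Lemma 8 yields the bound $CK\ell^3/n$.

**Lower bound.** If $K<12$ or $n<12$, the claim follows from Theorem 3. Assume that $K,n\ge12$. Set
$$T=24n+1,\qquad N=96n^2,\qquad\delta^2=\frac{\alpha}{12n},$$
where $\alpha\in[1,n/12]$ will be chosen later. Note that $\delta\le1/12$.

*The instances.* The actions are $\pm1$. An instance is indexed by $j\le K$ and by a table $\sigma(t,y)\in\mathbb Z_{T+1}$, for $t\le T$ and $y\le N$. The table serves as a collection of one-time pads.

Each episode draws a context $x\in\{\pm1\}^K$, a label $y\le N$ and a pair of times $t_1<t_2$, uniformly and independently. Let $A'$ and $A''$ be the actions at these two times. The states are as follows, with additions modulo $T+1$.

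| Time | State |
|---|---|
| $t<t_1$ | $(\text{before},t,x,y,t_1,t_2)$ |
| $t=t_1$ | $(\text{decide},t,x,y,\ t_2+\sigma(t,y))$ |
| $t_1<t<t_2$ | $(\text{between},t,x,y,t_2,A')$ |
| $t=t_2$ | $(\text{decide},t,x,y,\ (1+A')/2+\sigma(t,y))$ |
| $t>t_2$ | $(\text{done},t)$ |

At a decision state, subtracting $\sigma(t,y)$ from the last coordinate gives either $t_2\in\{2,\dots,T\}$ or $(1+A')/2\in\{0,1\}$. For fixed $\sigma$, the current state and action therefore determine the next state, so the process is an MDP.

The only reward is paid at the second decision. It equals
$$G=\frac12+\frac14\Big\{\lambda x_j\frac{A'+A''}2-A'A''\Big\}\in[0,1],$$
where $\lambda\in[0,1]$ will be chosen later. For fixed $j$ and $\sigma$, this is a function of the current state and action.

The policy $\pi_k$ plays $a$ with probability $(1+\delta ax_k)/2$ at decision states, and plays uniformly elsewhere. The class $\Pi=\{\pi_k\}$ does not depend on $\sigma$. The expert is $\pi_j$, and its value is $1/2+(\lambda\delta-\delta^2)/4$.

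*The value of a Markov output.* Draw $j$ and all entries of $\sigma$ uniformly and independently. Let $a_t(x,y)$ be the mean action of $\widehat\pi$ at $(\text{decide},t,x,y,z)$, averaged over $z\in\mathbb Z_{T+1}$. Put $\bar a=T^{-1}\sum_ta_t$.

Condition on $j$, the data, $\widehat\pi$ and the test episode's $(x,y,t_1,t_2)$. If $y$ does not occur in the data, then $\sigma(t_1,y)$ and $\sigma(t_2,y)$ are still independent and uniform. Because $\widehat\pi$ is Markov, $A'$ and $A''$ are then independent, with means $a_{t_1}$ and $a_{t_2}$.

Averaging over the pair of times, $(A'+A'')/2$ has mean $\bar a$, and $A'A''$ has mean
$$\frac{T^2\bar a^2-\sum_ta_t^2}{T(T-1)}\ge\bar a^2-\frac1{T-1}.$$

The label $y$ occurs in the data with probability at most $n/N$. Let $w_k$ be the average of $\bar a(x,y)x_k$ over $(x,y)$. By Bessel's inequality, the average of $\bar a^2$ is at least $|w|^2$. The Bayes regret $\mathcal B$ thus satisfies
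$$4\mathcal B\ge\lambda\delta-\delta^2-\mathbb E(\lambda w_j-|w|^2)-\frac1{T-1}-\frac{4n}N.\tag{12}$$
The last two fractions sum to $1/(12n)\le\delta^2$.

*The posterior.* Let $q$ be the posterior law of $j$ given the data. Then
$$\mathbb E(\lambda w_j-|w|^2)=\mathbb E(\lambda q^\top w-|w|^2)\le\lambda^2\,\mathbb E|q|^2/4.$$

Let $L_k$ be the product of the factors $1+\delta ax_k$ over the $2n$ observed decisions. For every $\sigma$, this is the likelihood ratio of $\pi_k$ against the uniform policy. Hence $q_k=L_k/\sum_{k'}L_{k'}$.

Let $\mathbb E_0$ refer to the uniform policy. Under it, the $2n$ signs $ax_k$ are independent and uniform for each $k$. Thus
$$\mathbb E_0L_k^4=(1+6\delta^2+\delta^4)^{2n}\le e^{14n\delta^2},\qquad\mathbb E_0L_k^{-2}=\Big\{\frac{1+\delta^2}{(1-\delta^2)^2}\Big\}^{2n}\le e^{10n\delta^2}.$$
The inequality between the arithmetic and harmonic means, followed by Cauchy–Schwarz, gives
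$$\mathbb E|q|^2=\frac1K\,\mathbb E_0\frac{\sum_kL_k^2}{\sum_kL_k}\le\frac1{K^3}\sum_{k,k'}\mathbb E_0\frac{L_k^2}{L_{k'}}\le\frac{e^{\alpha}}K.$$

*Choice of the parameters.* Take $\lambda=1\wedge(2K\delta e^{-\alpha})$. Then $\lambda^2e^\alpha/(4K)\le\lambda\delta/2$, and (12) gives
$$4\mathcal B\ge\delta\big\{\min(1/2,\ K\delta e^{-\alpha})-2\delta\big\}.$$

- If $K\le e\sqrt n$, choose $\alpha=1$. Since $K\ge12$ and $\delta\le1/12$, the expression in braces is at least $\min(1/3,K\delta/5)$. Hence $\mathcal B\ge c\min(K/n,n^{-1/2})$.
- If $K>e\sqrt n$, choose $\alpha=(n/12)\wedge\log(K/\sqrt n)$. Then $K\delta e^{-\alpha}\ge\delta\sqrt n>1/4$, so the expression in braces is at least $1/12$. Hence $\mathcal B\ge\delta/48$.

Both cases give the claimed order. The worst-case expected regret is at least $\mathcal B$, which completes the proof. ∎
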